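# Compatibility checking of control barrier functions for networks of every size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control barrier functions (CBFs) for networks are designed locally and then copied, so their compatibility should be certified independently of network size and topology. We consider identical agents with Lipschitz dynamics, a compact safe set and a compact convex input set, connected by an arbitrary graph of bounded degree. Each CBF involves one agent and some of its neighbors. We show that one finite convex program gives the worst robustness level over all such networks, up to grid errors in the level and in the buffer around the safe set. Its solution defines a single local controller that comes within $\varepsilon$ of this level on every network, using $O(\varepsilon^{-2})$ communication rounds. For pairwise CBFs and decoupled agents with $m$ inputs, uniform robust compatibility at degree $m+1$ already implies that a controller without any neighbor information exists. In contrast, if one CBF may be imposed only on pairs of neighbors that are not linked to each other, the problem is undecidable, even when the level is promised to be at least $1$ or at most $-1$. This last result builds on the refutation of the Aldous–Lyons conjecture.

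## I. Introduction

Control barrier functions turn state constraints into affine inequalities on the input, which a quadratic program enforces together with the actuator limits [1]. The method is attractive for multi-agent systems because it is modular. A few CBFs describe what an agent must maintain relative to its neighbors, and they are copied whenever an agent or a link is added [2].

The resulting controller exists only where the CBF conditions are compatible, and compatibility is not modular. An input spent on one link affects the next link, so a conflict may involve arbitrarily many agents. For example, [3] shows that no fixed reduction of the assumed braking capability makes pairwise braking barriers jointly valid for all team sizes.

For a fixed system, compatibility can be obtained from structure [4], [5] or by design [6], and CBF conditions can be verified by sum-of-squares programs [7] or vertex tests [8]. Our starting point is the grid method of Tan and Dimarogonas [9]. It applies to general Lipschitz data and is guaranteed to terminate when the CBFs are robustly compatible. Its cost is exponential in the total state dimension, and each run covers one network. We ask whether such a guarantee can hold for all networks at once.

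Closer to this question are methods that split each CBF condition between agents [2], [10], compositional certificates based on dissipativity or small gains [11], [12], and graph CBFs [13]. These give sufficient local conditions. When such a condition fails, one does not learn whether some network is incompatible. There is also reason to expect a loss from locality: on general graphs, local algorithms cannot approximate max-min linear programs arbitrarily well [14]. Testing small networks or trees does not suffice either (Example 2).

In this paper we prove a converse for identical agents on all graphs of a given maximum degree, under the regularity and compactness assumptions of Section II. We show that:

1. A convex program posed on single neighborhoods verifies or falsifies compatibility for all networks, up to the grid tolerance. Uniform robust compatibility can always be realized by one finite-hop controller, with an arbitrarily small loss of level (Theorem 1).
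2. For one symmetric CBF per link, a state-dependent split of each condition is essentially lossless. For pairwise CBFs and decoupled dynamics, neighbor information is unnecessary once the degree bound exceeds the number of inputs (Theorem 2).
3. Verification and finite-hop control can both become impossible if a CBF is imposed depending on whether two neighbors are linked (Theorem 3). The proof uses the undecidability theorem of [15], [16].

## II. Preliminaries

*Notation*: Lipschitz constants refer to $\|\cdot\|_\infty$. Fix an integer $\Delta\ge1$. A *network* is a nonempty finite simple undirected graph $G$ of maximum degree at most $\Delta$. Its vertices are *agents*, its edges are *links*, and $\mathcal N_i$ is the set of neighbors of agent $i$.

Agent $i$ has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb U\subset\mathbb R^m$ and dynamics

$$\dot x_i=F_i(u_i):=f(x_i)+\sum_{j\in\mathcal N_i}\psi(x_i,x_j)+g(x_i)u_i. \tag{1}$$

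The dynamics are *decoupled* if $\psi=0$.

We are given finitely many $C^1$ functions $h_l(x;y_1,\dots,y_{d_l})$ and extended class $\mathcal K$ functions $\alpha_l:\mathbb R\to\mathbb R$. We call $d_l\ge0$ the *arity* of $h_l$. The constraint $h_l(x_i;x_{j_1},\dots,x_{j_{d_l}})\ge0$ is imposed for every agent $i$ and every ordered tuple of $d_l$ distinct neighbors. Arity $0$ covers workspace constraints, arity $1$ covers distance constraints on links, and arity $2$ covers constraints between two neighbors of an agent.

Each imposed constraint has a *row*

$$\nabla_xh_l^\top F_i(u_i)+\sum_{k=1}^{d_l}\nabla_{y_k}h_l^\top F_{j_k}(u_{j_k})+\alpha_l(h_l), \tag{2}$$

which we assign to agent $i$. The CBF condition requires the row to be nonnegative.

For a *buffer* $\delta\ge0$, let $\mathcal D_G(\delta)$ be the set of network states at which all imposed functions are at least $-\delta$. The safe set is $\mathcal C_G=\mathcal D_G(0)$. For a single isolated agent we write $\mathcal X(\delta)$ in place of $\mathcal D_G(\delta)$.

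**Assumption 1.** The functions $f,g,\psi,\nabla h_l,\alpha_l$ are locally Lipschitz. The set $\mathbb U$ is nonempty, compact and convex.

**Assumption 2.** The set $\mathcal X(0)$ is nonempty, and $\mathcal X(\delta_0)$ is compact for some $\delta_0>0$.

As in [9], the robustness level at a state is

$$c(G,x)=\max\{t:\ \text{some inputs in }\mathbb U\text{ make every row at least }t\}.$$

The quantity of interest is its worst value over all networks,

$$c_\Delta(\delta)=\inf_G\ \inf_{x\in\mathcal D_G(\delta)}c(G,x),\qquad 0\le\delta\le\delta_0. \tag{3}$$

It is finite and nonincreasing in $\delta$.

**Definition 1** (Uniform robust compatibility). The CBFs are *uniformly robustly compatible* with level $\eta>0$ if $c_\Delta(\delta)\ge\eta$ for some $\delta\in(0,\delta_0]$.

This is the robust compatibility of [9], with a level and a buffer common to all networks. The inputs in this definition may depend on the entire network.

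**Definition 2** (Local controller). An *$r$-hop controller* is one rule, used by all agents in all networks, that determines $u_i\in\mathbb U$ from the subgraph induced by the agents within distance $r$ of $i$, rooted at $i$ and labeled by their states. It *achieves level $\eta$ with buffer $\delta$* if it makes every row at least $\eta$, for all $G$ and all $x\in\mathcal D_G(\delta)$. It is *Lipschitz* if $x\mapsto u$ is Lipschitz on these sets with a constant independent of $G$.

By the comparison lemma, a Lipschitz controller that achieves a nonnegative level with a positive buffer renders every $\mathcal C_G$ forward invariant.

## III. Proposed solutions

### A. Assembling networks from stars

We first isolate the combinatorial step. A *star system* is a finite set of objects $\sigma$, called stars. Each star has a nonempty compact convex set $Z_\sigma$ of *decisions* and finitely many *ports*. A port $\pi$ of $\sigma$ has an affine function $\varphi_\pi$ on $Z_\sigma$ and a *label* $a(\pi)$. The set of labels that occur carries an involution $a\mapsto\bar a$, and we call $a$ and $\bar a$ opposite.

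An *assembly* is a finite simple graph whose vertices are copies of stars. Each edge joins two ports with opposite labels, and each port is used at most once. The assembly is *feasible* if its vertices can choose decisions such that $\varphi_\pi+\varphi_{\pi'}\ge0$ on every edge. Different copies of a star may choose different decisions.

**Proposition 1.** *Every assembly is feasible if and only if there are decisions $z_\sigma\in Z_\sigma$, one for each star, and a function $s$ on the labels such that*

$$s(\bar a)=-s(a),\qquad \varphi_\pi(z_\sigma)\ge s(a(\pi))\quad\text{for every port }\pi\text{ of every star }\sigma. \tag{4}$$

Matching balanced sets of ports is a known way to build finite graphs [17], [18]. Here duality balances only the total *weight* of the ports, whereas the two ends of an edge need equal weights. We resolve this by using each star at many scales. The device is a discrete version of the Maharam extension [19], and is related to the use of shifted copies in the lossless S-procedure [20].

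*Proof.* If (4) holds, give every copy of $\sigma$ the decision $z_\sigma$ and add the two inequalities on each edge.

Suppose that (4) has no solution. We construct an infeasible assembly.

*Step 1: multipliers.* No choice of $(z_\sigma)$ satisfies $\varphi_\pi+\varphi_{\pi'}\ge0$ for all ordered pairs of ports with opposite labels. Otherwise, let $\mu(a)$ be the least value of a port with label $a$. Then $\mu(a)+\mu(\bar a)\ge0$, and $s(a)=(\mu(a)-\mu(\bar a))/2$ solves (4).

The vectors $(\varphi_\pi+\varphi_{\pi'})_{(\pi,\pi')}$ therefore form a compact convex set disjoint from the nonnegative orthant. By strict separation, some nonnegative combination of their entries is at most $-1$ on this set. Let $\lambda_\pi\ge0$ be the total coefficient of $\varphi_\pi$ in that combination, and put $\Lambda_a=\sum_{a(\pi)=a}\lambda_\pi$. Then

$$\sum_\sigma\max_{z\in Z_\sigma}\sum_{\pi\in\sigma}\lambda_\pi\varphi_\pi(z)\le-1,\qquad \Lambda_a=\Lambda_{\bar a}. \tag{5}$$

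Let $\Lambda=\sum_a\Lambda_a$, and let $M$ bound all $|\varphi_\pi|$.

*Step 2: scales.* Fix a rational $q>1$. For each port with $\lambda_\pi>0$, put $e_\pi=\lfloor\log_q\lambda_\pi\rfloor$. Let $e_-$ and $e_+$ be the least and greatest of these integers, and fix an integer $T>e_+-e_-$. Choose $N$ so that $Nq^{-k}$ is a positive even integer for $k=1,\dots,T$.

At each scale $k$, take $Nq^{-k}$ copies of every star. A port $\pi$ of such a copy has *nominal weight* $q^k\lambda_\pi$. If $\lambda_\pi>0$, it also belongs to the *class* $(a(\pi),k+e_\pi)$.

Join as many ports of class $(a,\ell)$ as possible to ports of class $(\bar a,\ell)$. When $a=\bar a$, the class has even size and is paired within itself. A joined port of class $(a,\ell)$ receives *actual weight* $q^\ell$, and an unjoined port receives actual weight $0$. Actual weights do not exceed nominal weights, and they agree at the two ends of each edge.

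For $1+e_+\le\ell\le T+e_-$, the number of ports in class $(a,\ell)$ is

$$\sum_{a(\pi)=a,\ \lambda_\pi>0}Nq^{e_\pi-\ell}\ \ge\ Nq^{-\ell}\Lambda_a/q.$$

By (5), the same bound holds for the opposite class, so at least this many ports of each class are joined. The total actual weight is thus at least $N\Lambda(T-e_++e_-)/q$. The total nominal weight is $N\Lambda T$.

*Step 3: a simple graph.* The graph may have loops and parallel edges. Orient its edges and number them $1,\dots,b$. Replace each vertex $i$ by copies $(i,t)$, $t\in\mathbb Z/(2b+1)\mathbb Z$. Replace edge number $k$, from $i$ to $j$, by the edges joining $(i,t)$ to $(j,t+k)$ through the same ports. The offsets $\pm1,\dots,\pm b$ are distinct and nonzero modulo $2b+1$, so the result is simple. All counts in Step 2 remain valid after multiplying $N$ by $2b+1$.

*Step 4: infeasibility.* Let the vertices choose arbitrary decisions. By (5), the sum of all port functions with nominal weights is at most $-NT$. With actual weights it is therefore at most

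$$NT\left[-1+M\Lambda\left(1-\frac{T-e_++e_-}{qT}\right)\right].$$

This is negative if $q$ is first chosen close to $1$ and $T$ is then chosen large. The sum is a nonnegative combination of the edge expressions $\varphi_\pi+\varphi_{\pi'}$, so one of them is negative. ∎

### B. Verification algorithm and local controller

Let $Q\supseteq\mathcal X(\delta_0)$ be a cube with integer corners. Choose $B,\Gamma>0$ such that, for states in $Q$, inputs in $\mathbb U$ and at most $\Delta$ neighbors,

$$\|F_i\|_\infty\le B,\qquad \sum_{k=1}^{d_l}\|\nabla_{y_k}h_l\|_2\le\Gamma.$$

A tuple $(x;y_1,\dots,y_d)$ with $0\le d\le\Delta$ is *$\delta$-admissible* if the network with center $x$ and leaves $y_1,\dots,y_d$ has its state in $\mathcal D_G(\delta)$. Deleting agents or links only deletes state constraints. Hence a network state lies in $\mathcal D_G(\delta)$ if and only if the tuple around every agent is $\delta$-admissible.

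A *priced star* $\sigma$ is such a tuple together with two *prices* $p_j,p_j'\in[-1,1]^n$ for each leaf. A decision $z=(u,v_1,\dots,v_d)$ consists of an input $u\in\mathbb U$ and *guesses* $v_j\in[-B,B]^n$ of the leaf velocities. Let $F_\sigma(u)$ be the velocity (1) of the center. The *guessed rows* are the rows (2) of the center, with the neighbor velocities replaced by the guesses.

Port $j$ has function and label

$$\varphi_j(\sigma,z)=p_j^\top F_\sigma(u)-p_j'^\top v_j,\qquad a_j=(x,y_j,p_j,p_j').$$

The label opposite to $(x,y,p,p')$ is $(y,x,p',p)$. Guessed rows and port functions are affine in $z$. Let $L>0$ be a common Lipschitz constant of the $h_l$, the guessed rows and the port functions, with respect to states in $Q$ and prices, uniformly in $z$.

Fix a lattice size $\rho$ with $1/\rho\in\mathbb N$. Let $\Sigma(\delta,\rho)$ be the finite set of $\delta$-admissible priced stars whose coordinates all lie in $\rho\mathbb Z$. The *star program* is

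$$\begin{aligned}
\hat c(\delta,\rho)=\max_{\eta,\,s,\,(z_\sigma)}\ &\eta\\
\text{s.t. }\ &\text{every guessed row of }(\sigma,z_\sigma)\text{ is at least }\eta,\\
&\varphi_j(\sigma,z_\sigma)\ge s(a_j),\qquad s(\bar a)=-s(a),
\end{aligned} \tag{6}$$

where $\sigma$ ranges over $\Sigma(\delta,\rho)$ and $j$ over its ports. This is a convex program, and a linear program when $\mathbb U$ is a polytope. The function $s$ plays the role of a supply rate that cancels across each link.

We extend an optimal solution beyond the lattice as follows. Given a priced star $\sigma$, round each coordinate independently to an adjacent multiple of $\rho$, with probabilities that preserve its mean. Order the leaves uniformly at random, look up the decision for the resulting lattice star, and restore the original order. Let $z(\sigma)$ be the expected decision, using a fixed default on inadmissible lattice stars. This is a symmetrized multilinear interpolation. It is deterministic and Lipschitz, and it does not depend on how the neighbors are numbered.

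**Proposition 2.** *Let $L\rho\le\delta\le\delta_0$ and $x\in\mathcal D_G(\delta-L\rho)$. Give each link arbitrary prices $p_{ij},p_{ji}\in[-1,1]^n$. Let $\sigma_i$ be the priced star of agent $i$, with prices $(p_{ij},p_{ji})$ at leaf $j$, and let $z(\sigma_i)=(u_i,(v_{ij})_j)$. Then all guessed rows are at least $\hat c(\delta,\rho)-L\rho$, and on every link*

$$p_{ij}^\top\big(F_i(u_i)-v_{ji}\big)+p_{ji}^\top\big(F_j(u_j)-v_{ij}\big)\ge-2L\rho. \tag{7}$$

*Proof.* Round all states and prices of the network independently. The rounded state lies in $\mathcal D_G(\delta)$, so every rounded star belongs to $\Sigma(\delta,\rho)$. The two ends of each link have opposite labels. The lattice decisions therefore make all guessed rows at least $\hat c(\delta,\rho)$, and make the sum of the two port functions nonnegative on each link.

Now restore the unrounded states and prices while keeping these decisions. Each guessed row and each port function changes by at most $L\rho$. Take expectations and use affinity in the decisions. The sum of the two port functions is the left side of (7). ∎

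The guesses need not be correct. However, (7) holds on each link separately, whatever the prices on the other links. Each link can thus make its own average error small by Blackwell's approachability rule [21]. Put

$$E=2\sqrt{2n}\,B,\qquad C_1=L(1+4\Gamma),\qquad C_2=\Gamma E.$$

**Algorithm 1** `LocalControl`

*Require:* the map $z(\cdot)$ and a number of rounds $r\ge1$.

1. Set $R=E\sqrt r+4L\rho r$. On each link set $S_{ij}=0\in\mathbb R^{2n}$.
2. For $t=1,\dots,r$:
   - each link sets $(p_{ij},p_{ji})=-S_{ij}/R$;
   - each agent computes $(u_i^t,(v_{ij}^t)_j)=z(\sigma_i)$;
   - each link adds $\xi_{ij}^t=(F_i(u_i^t)-v_{ji}^t,\ F_j(u_j^t)-v_{ij}^t)$ to $S_{ij}$.
3. Return $u_i=\frac1r\sum_{t=1}^ru_i^t$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $1/\rho\in\mathbb N$, and let $L\rho\le\delta\le\delta_0$. Then (6) has an optimal solution, and:*

1. *For every $\eta>\hat c(\delta,\rho)$, there are a network $G$ and a state $x\in\mathcal D_G(\delta)$ with $c(G,x)<\eta$.*
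2. *Algorithm 1 is a Lipschitz $r$-hop controller that achieves level $\hat c(\delta,\rho)-C_1\rho-C_2/\sqrt r$ with buffer $\delta-L\rho$.*
3. *The value of (6) satisfies*
$$c_\Delta(\delta)\ \le\ \hat c(\delta,\rho)\ \le\ c_\Delta(\delta-L\rho)+C_1\rho. \tag{8}$$

*In particular, suppose that the CBFs are uniformly robustly compatible with level $\eta$. Then for every $\varepsilon>0$, a Lipschitz $\lceil(2C_2/\varepsilon)^2\rceil$-hop controller achieves level $\eta-\varepsilon$ with a positive buffer.*

*Proof.* Let $\eta$ be a value at which the constraints of (6) are infeasible. Let $Z_\sigma$ be the set of decisions whose guessed rows are all at least $\eta$.

If some $Z_\sigma$ is empty, take the star $\sigma$ itself as the network. Inputs achieving level $\eta$, with the true velocities as guesses, would give an element of $Z_\sigma$. Hence $c(G,x)<\eta$.

Otherwise, Proposition 1 gives an infeasible assembly. Give each vertex the center state of its star. At each unused port, attach a new agent of degree one with the leaf state specified by that port. Every original vertex now has exactly the neighbor states of its star, and the tuples around the new agents are also admissible. We obtain a network with $x\in\mathcal D_G(\delta)$.

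Suppose that some inputs achieve level $\eta$ at this state. With the true velocities as guesses, each original vertex has a decision in its set $Z_\sigma$, and the two port functions cancel on every edge of the assembly. This contradicts infeasibility, so again $c(G,x)<\eta$.

It follows that (6) is feasible at $\eta=c_\Delta(\delta)$. Its value is bounded above, because rounding a point of $\mathcal X(0)$ gives a star with at least one row. The constraints bound $s$, and the decisions range over compact sets, so the maximum is attained. This proves item 1 and the first inequality in (8).

For item 2, fix a link and write $S^t$ for $S_{ij}$ after round $t$. As long as $\|S^{t-1}\|_2\le R$ on all links, the prices in round $t$ are allowed. Then (7) gives $(S^{t-1})^\top\xi_{ij}^t\le2RL\rho$. Since $\|\xi_{ij}^t\|_2\le E$,

$$\|S^t\|_2^2\le\|S^{t-1}\|_2^2+4RL\rho+E^2.$$

The choice of $R$ ensures $r(4RL\rho+E^2)\le R^2$. By induction, $\|S^t\|_2\le R$ on all links for all $t\le r$. Hence the averaged guess $\bar v_{ij}$ satisfies

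$$\|F_j(u_j)-\bar v_{ij}\|_2\le R/r=E/\sqrt r+4L\rho.$$

By Proposition 2 and affinity, the guessed rows at the averaged decision are at least $\hat c(\delta,\rho)-L\rho$. Replacing the guesses by the true velocities changes each row by at most $\Gamma R/r$. This gives the stated level.

The decision of agent $i$ in round $t$ depends only on its $t$-hop neighborhood. Each round applies fixed Lipschitz maps to a bounded number of arguments, so the Lipschitz constant does not depend on $G$. This proves item 2. Letting $r\to\infty$ gives the second inequality in (8).

For the last claim, take $\delta>0$ with $c_\Delta(\delta)\ge\eta$, and choose $\rho$ with $L\rho<\delta$ and $C_1\rho\le\varepsilon/2$. ∎

Theorem 1 yields a verification procedure for all networks.

**Algorithm 2** `NetworkCompatibilityChecking`

*Require:* $\delta\in(0,\delta_0)$, and $\rho$ with $1/\rho\in\mathbb N$ and $L\rho\le\min(\delta,\delta_0-\delta)$.

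1. If $\hat c(\delta+L\rho,\rho)>C_1\rho$, return **True**.
2. If $\hat c(\delta,\rho)<0$, return **False**.
3. Halve $\rho$ and go to step 1.

**Corollary 1.** *If Algorithm 2 returns True, then $c_\Delta(\delta)>0$. If it returns False, then some network has an incompatible state in $\mathcal D_G(\delta)$. It terminates whenever $c_\Delta(\delta')>0$ for some $\delta'\in(\delta,\delta_0]$, or $c_\Delta(\delta')<0$ for some $\delta'\in[0,\delta)$.*

*Proof.* Both outputs are correct by (8). For small $\rho$, (8) and monotonicity give $\hat c(\delta+L\rho,\rho)\ge c_\Delta(\delta')>C_1\rho$ in the first case. They give $\hat c(\delta,\rho)\le c_\Delta(\delta')+C_1\rho<0$ in the second. ∎

### C. Pairwise control barrier functions

When every CBF involves at most two agents, Proposition 1 has stronger consequences.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let all arities be at most $1$. Let $0\le\delta'<\delta\le\delta_0$ and $\eta<c_\Delta(\delta)$.*

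1. *Suppose there is only one CBF of arity $1$, denoted by $h$ with class $\mathcal K$ function $\alpha$, and that $h(x;y)=h(y;x)$. Then there are a Lipschitz function $s(x,y)=-s(y,x)$ and a Lipschitz $1$-hop controller with the following property. On every $\mathcal D_G(\delta')$, the rows of arity $0$ are at least $\eta$, and*
$$\nabla_xh(x_i;x_j)^\top F_i(u_i)+\tfrac12\alpha(h(x_i;x_j))\ge\tfrac\eta2+s(x_i,x_j),\qquad j\in\mathcal N_i. \tag{9}$$
2. *Suppose that $\psi=0$ and $\Delta\ge m+1$, with any number of pairwise CBFs. Then there is a Lipschitz map $\kappa:\mathcal X(\delta')\to\mathbb U$ such that $u_i=\kappa(x_i)$ makes every row at least $\eta$ on $\mathcal D_G(\delta')$, for every finite simple graph $G$ of any degree.*

Adding (9) at the two ends of a link shows that its row is at least $\eta$. Thus, in item 1, each agent can solve its own quadratic program. Item 2 says that compatibility on all sufficiently rich topologies always comes from a fallback input that ignores the neighbors.

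*Proof.* Put $\eta_1=c_\Delta(\delta)$. We use the $\delta$-admissible lattice tuples as stars, without prices. A decision is now just an input, and $Z_\sigma$ consists of the inputs that make the rows of arity $0$ at least $\eta_1$. It is nonempty by the definition of $\eta_1$.

For item 1, give the port from $x$ to $y$ the label $(x,y)$, with opposite $(y,x)$, and the function

$$\nabla_xh(x;y)^\top F_\sigma(u)+\tfrac12\big(\alpha(h(x;y))-\eta_1\big).$$

Complete any assembly with leaves as in the proof of Theorem 1. The resulting network admits inputs with all rows at least $\eta_1$. By symmetry of $h$, the two port functions on an edge sum to its row minus $\eta_1$. Hence every assembly is feasible, and Proposition 1 gives (9) on the lattice with level $\eta_1$.

Extend the inputs and $s$ by taking expectations under independent rounding, with $s=0$ on unused labels. Antisymmetry is preserved. As in Proposition 2, the buffer and the level decrease by $O(\rho)$. A small $\rho$ proves item 1.

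For item 2, let each port also select a CBF $h_l$ of arity $1$ and a sign. Include the stars with all such selections. The label opposite to $(x,y,l,\pm)$ is $(y,x,l,\mp)$. With $F(u)=f(x)+g(x)u$, set

$$\varphi_{(x,y,l,+)}(u)=\nabla_1h_l(x;y)^\top F(u)+\alpha_l(h_l(x;y))-\eta_1,\qquad
\varphi_{(x,y,l,-)}(u)=\nabla_2h_l(y;x)^\top F(u),$$

where $\nabla_1,\nabla_2$ are the gradients in the two arguments. Two opposite port functions sum to a row minus $\eta_1$. Again every assembly is feasible, so Proposition 1 provides $s$.

Since $\psi=0$, the decision set $Z_x$ depends only on the center $x$, and each port function depends only on its label. For a lattice point $x\in\mathcal X(\delta)$, consider the convex sets

$$\{u\in Z_x:\ \varphi_a(u)\ge s(a)\}\subset\mathbb R^m,$$

indexed by the labels $a$ that start with $x$. Admissibility is checked link by link and $\Delta\ge m+1$, so any $m+1$ or fewer of these labels occur together in a star. The decision of that star belongs to the corresponding sets. By Helly's theorem, all the sets have a common point $\hat\kappa(x)$. If there are no such labels, take any $\hat\kappa(x)\in Z_x$.

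Adding the inequalities for opposite labels shows that $\hat\kappa$ achieves level $\eta_1$ on all admissible lattice states and pairs. Let $\kappa$ be its multilinear interpolation. Each row involves at most two agents, so the loss is $O(\rho)$ regardless of the degree. A small $\rho$ completes the proof. ∎

### D. Constraints that depend on links between neighbors

Theorem 1 allows a constraint between every two neighbors of an agent. We now make one change. A *conditional* CBF has arity $2$ and is imposed on $(x_i;x_j,x_k)$ only when the neighbors $j$ and $k$ are not linked to each other. All definitions of Section II extend to this case.

**Theorem 3.** *There is an algorithm that maps a Turing machine to a degree bound $\Delta$ and data satisfying Assumptions 1 and 2 with $\delta_0=1$, with the following properties. The dynamics are decoupled, all functions are rational polynomials, $\mathbb U$ is a box, and every $\alpha_l$ is the identity. One CBF is conditional and the others have arity at most $1$. Moreover:*

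1. *if the machine does not halt, then $c_\Delta(1)\ge1$;*
2. *if the machine halts, then $c_\Delta(0)\le-1$.*

*Hence no algorithm accepts all instances of the first kind and none of the second. Furthermore, for some instance of the first kind, no $r$-hop controller achieves level $0$ with buffer $0$, for any $r$.*

Without a conditional CBF, Algorithm 2 with $\delta=1/2$ distinguishes these two cases.

We first reduce the construction to finite data. A *table* consists of:

- finitely many colors and a rational polytope $\mathbb U$;
- a symmetric list of color pairs allowed on links, and another allowed at graph distance exactly two;
- finitely many *agent rows* $a^\top u_i+b$, with rational coefficients depending on the color of $i$;
- finitely many *link rows* $a^\top u_i+a'^\top u_j+b$, with rational coefficients depending on the colors of the ordered pair $(i,j)$.

A coloring of a network is *valid* if it respects both lists.

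**Proposition 3.** *From a table and a rational $\varepsilon>0$, one can compute polynomial data of the form in Theorem 3 such that, for every network:*

1. *each $x\in\mathcal D_G(1)$ determines a valid coloring for which, at all inputs, every CBF row is either at least $1$ or within $\varepsilon$ of a table row;*
2. *each valid coloring determines a state in $\mathcal C_G$ at which every table row equals a CBF row, and in which each agent's state depends only on its color.*

*The conditional CBF can be omitted if all pairs are allowed at distance two.*

*Proof.* Number the colors $1,\dots,q$ and put $P(\theta)=\prod_{k=1}^q(\theta-k)$. Use the state $(\theta,\zeta_0,\zeta)\in\mathbb R\times\mathbb R\times\mathbb R^m$ with

$$\dot\theta=-P(\theta)P'(\theta),\qquad \dot\zeta_0=-\zeta_0,\qquad \dot\zeta=-\zeta+u.$$

Choose an integer $Y$ that exceeds every $|b|$ in the table and $1+\max_{u\in\mathbb U}\|u\|_\infty$. We use four groups of CBFs.

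- The functions $Y\pm\zeta_k$, $k=0,\dots,m$. Their rows are $Y$ or $Y\pm u_k$, hence at least $1$.
- The function $1-KP(\theta)^2$. As $K\to\infty$, on $\mathcal D_G(1)$ each $\theta$ approaches a color and $\dot\theta$ approaches $0$, uniformly. The row is $1+KP^2(2P'^2-1)$. It is at least $1$ for large $K$, because $|P'|\ge1$ at the colors.
- For each list, a polynomial in two color coordinates that equals $2$ at allowed pairs and $-2$ at the other pairs. The first is imposed on links, and the second is the conditional CBF. For large $K$ they force the nearest colors to form a valid coloring, and their rows are at least $1$.
- For each table row, the function obtained by interpolating its coefficients by polynomials in the color coordinates, replacing each input by the corresponding $\zeta$, and adding the coordinate $\zeta_0$ of agent $i$. Its CBF row is the interpolated table row plus bounded multiples of the $\dot\theta$.

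This proves item 1 for large $K$. A sufficient $K$ can be computed, since the requirements are finitely many polynomial inequalities on the states and inputs of at most three agents. For item 2, let $\theta$ be the color, $\zeta_0=Y$ and $\zeta=0$. ∎

We use the following result on subgroup tests. Let $W$ be a ball of radius at least one about the identity $1$ in a finitely generated free group. Let $J$ be a function from the subsets of $W$ to $[0,1]\cap\mathbb Q$. Define

$$\operatorname{val}(J)=\sup\ \frac1{|V|}\sum_{i\in V}J(\{\omega\in W:\ i\cdot\omega=i\}),$$

where the supremum is over all right actions of the free group on nonempty finite sets $V$.

**Fact** ([15], [16]). *From a Turing machine one can compute $W$, $J$ and a rational $\varepsilon_0>0$ such that $\operatorname{val}(J)=1$ if the machine halts, and $\operatorname{val}(J)\le1-\varepsilon_0$ otherwise.*

This is the reduction from halting to tailored games in [16], composed with the reduction from tailored games to subgroup tests in [15]. Here $J$ is the acceptance probability averaged over the challenges, and $\operatorname{val}(J)$ is the sofic value.

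*Proof of Theorem 3.* We build a table whose rows describe a flow, with the scores $J$ as sources.

*The table.* Put $\Delta=|W|-1$ and $\beta=8(\Delta+1)/\varepsilon_0$. A *letter* $\gamma$ is a generator or the inverse of one. For maps $\chi,\chi':W\to\{1,\dots,\Delta^3+1\}$, call $\chi(1)$ the *name* of $\chi$. Call $(\chi,\chi')$ *consistent* if, for each letter $\gamma$,

$$\chi(\gamma)=\chi'(1)\quad\Longrightarrow\quad\chi'(\omega)=\chi(\gamma\omega)\ \text{ whenever }\omega,\gamma\omega\in W.$$

The colors are the maps that are consistent with themselves. Two colors are allowed on a link if their names differ and they are consistent in both orders. They are allowed at distance two if the name of each lies outside the range of the other.

Write $J(\chi)=J(\{\omega:\chi(\omega)=\chi(1)\})$. There is one input $u_{i,\gamma}\in[-\beta|W|,\beta|W|]$ for each letter. The agent row and the link row are

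$$\sum_{\gamma:\,\chi_i(\gamma)\ne\chi_i(1)}u_{i,\gamma}-\beta\Big(J(\chi_i)-1+\frac{\varepsilon_0}2\Big),
\qquad
2-\sum_{\gamma:\,\chi_i(\gamma)=\chi_j(1)}u_{i,\gamma}-\sum_{\gamma:\,\chi_j(\gamma)=\chi_i(1)}u_{j,\gamma}. \tag{10}$$

Apply Proposition 3 with $\varepsilon=1$.

*The machine halts.* Take an action on $N$ points with average score at least $1-\varepsilon_0/4$. Link $i$ to every $i\cdot\omega\ne i$ with $\omega\in W$. The degree is at most $\Delta$. Assign names greedily so that distinct agents within distance three have different names, and let $\chi_i(\omega)$ be the name of $i\cdot\omega$.

The range of $\chi_i$ consists of the names of $i$ and its neighbors, and these identify the agents uniquely within distance two of $i$. The coloring is therefore valid.

Add all agent rows and one row per link. The inputs cancel, and the sum is at most $-\beta\varepsilon_0N/4+\Delta N=-(\Delta+2)N$. There are at most $(1+\Delta/2)N$ terms, so one is at most $-1$. Proposition 3 gives item 2.

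*The machine does not halt.* Consider any valid coloring. The names in $\{i\}\cup\mathcal N_i$ are distinct. Define $i\cdot\gamma$ as the agent in this set with name $\chi_i(\gamma)$, if there is one. By consistency, $i\cdot\gamma=j$ implies $j\cdot\gamma^{-1}=i$. The letters thus act by partial bijections.

Suppose the path from $i$ along a reduced word $\omega\in W$ is defined. Repeated use of consistency shows that $i\cdot\omega$ has name $\chi_i(\omega)$. Also $i\cdot\omega\in\{i\}\cup\mathcal N_i$, by induction on the length of $\omega$. Indeed, one further step leads to an agent within distance two of $i$ whose name lies in the range of $\chi_i$, and such an agent cannot be at distance exactly two. Consequently,

$$i\cdot\omega=i\iff\chi_i(\omega)=\chi_i(1). \tag{11}$$

For a nonempty set $A$ of agents, let $b(A)$ count the pairs $(i,\gamma)$ with $i\in A$ for which $i\cdot\gamma$ is undefined or outside $A$. Restrict the partial bijection of each generator to $A$, and extend it to a permutation of $A$. This gives an action of the free group on $A$.

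Call $i\in A$ *bad* if its path along some word in $W$ meets a pair counted by $b(A)$. In that case, some word in $W$ maps $i$ to one of at most $b(A)$ agents. Each word acts bijectively, so there are at most $|W|b(A)$ bad agents. For all other agents, (11) shows that $J(\chi_i)$ is their score in the action. Hence

$$\sum_{i\in A}J(\chi_i)\le(1-\varepsilon_0)|A|+|W|\,b(A).$$

Put $d_i=\beta(J(\chi_i)-1+\varepsilon_0/2)+2$. Since $\beta\varepsilon_0/2\ge2$,

$$\sum_{i\in A}d_i\le\beta|W|\,b(A)\qquad\text{for every }A. \tag{12}$$

Form an undirected flow network with one edge for each pair $\{(i,\gamma),(j,\gamma^{-1})\}$ with $j=i\cdot\gamma\ne i$. Add one edge from $i$ to an unconstrained sink for each undefined $i\cdot\gamma$. Give all edges capacity $\beta|W|$. By the max-flow min-cut theorem in Gale's form [22], the cut condition (12) implies that some flow has net outflow at least $d_i$ at every agent $i$.

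Use its signed values as the inputs, and set the remaining inputs to zero. Every agent row in (10) is then at least $2$, and every link row equals $2$. Proposition 3 gives item 1.

*Consequences.* Non-halting is not recursively enumerable, which proves the claim about algorithms.

Suppose that every instance of the first kind had a finite-hop controller achieving level $0$. Restrict it to the states in item 2 of Proposition 3. This gives a rule on colored $r$-hop neighborhoods that makes all table rows nonnegative.

For a given $r$, the existence of such a rule is a finite rational linear feasibility problem. Indeed, each table row involves the neighborhoods of at most two adjacent agents. Their union has bounded size, and induced subgraphs of validly colored networks are validly colored. No such rule exists when the machine halts. Searching over $r$ would therefore enumerate the non-halting machines, a contradiction. ∎

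## IV. Discussions

### A. Computational cost

For fixed data, program (6) has $O(\rho^{-n(3\Delta+1)})$ variables and constraints. The lattice version of (9) has size $O(\rho^{-n(\Delta+1)})$. In item 2 of Theorem 2 one can search directly for $\hat\kappa$, with $O(\rho^{-2n})$ constraints. By comparison, a uniform grid for one network of $N$ agents has on the order of $\rho^{-nN}$ points.

The dependence on the number of agents and on the graph is thus removed. The exponential dependence on the dimension of a neighborhood remains, and we make no claim of numerical efficiency for (6).

### B. Scope of the converse

Theorem 1 matches the level of the *worst* network. It does not approximate the best level of each particular network, so it is consistent with [14].

The converse also uses all graphs of degree at most $\Delta$. For a subclass, such as proximity graphs of that degree, a positive answer remains valid, but the counterexample may lie outside the subclass. In particular, Theorem 2 does not claim that a fallback ignoring the neighbors is necessary when only complete graphs are considered.

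## V. Case studies

The first example computes an exact level. The others show the limits of the results. They are given as tables with no restriction at distance two, so Proposition 3 turns them into pairwise polynomial CBFs with an arbitrarily small loss of level. Unspecified table rows are the constant $1$.

**Example 1** (Connectivity maintenance). Let $\dot x_i=u_i$ with $\|u_i\|_2\le1$, and let $\Delta\ge2$. For an integer $R\ge2$, take $h_1=R^2-\|x\|_2^2$ and $h_2=1-\|x-y\|_2^2$, with identity class $\mathcal K$ functions.

Put $R_\delta=\sqrt{R^2+\delta}$ and $\kappa(x)=-x/R_\delta$. On $\mathcal D_G(\delta)$, the rows of $h_1$ are at least $2R_\delta-\delta$, and those of $h_2$ are at least $1-(1-2/R_\delta)(1+\delta)$.

Conversely, place a path of $2R+1$ agents at unit spacing along a diameter. Its $2R$ link rows telescope to a sum of at most $4$. Hence $\lim_{\delta\downarrow0}c_\Delta(\delta)=2/R$.

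**Example 2** (Small networks and trees do not suffice). Let $\Delta=3$, and let $H$ be a cubic graph of girth greater than $k$. The colors are the vertices of $H$, and linked agents must have adjacent colors. Each agent has one input $u_{i,e}\in[-5,5]$ for each of the three edges $e$ at its color. The agent row is $\sum_eu_{i,e}-4$. A link lying over the edge $e$ has row $1-u_{i,e}-u_{j,e}$.

Every tree admits level $1$. Give the root the inputs $(5,5,5)$. If a child $j$ is joined to its parent $i$ over $e$, set $u_{j,e}=-u_{i,e}$ and give it $5$ in the other two coordinates.

Every network with at most $k$ agents also admits level $1$. Its colors induce a forest in $H$, and each agent can use the input assigned to its color in that forest.

On $H$ itself, with $N$ agents, the $5N/2$ rows sum to $-5N/2$. Its level is thus at most $-1$. The table coefficients are bounded independently of $k$.

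**Example 3** (The degree $m+1$ is sharp). Use a hub color and leaf colors $1,\dots,m+1$, and allow links only between a hub and a leaf. Let $\mathbb U=[-2m,2m]^m$. Let $a_1,\dots,a_m$ be the standard basis and $a_{m+1}=-\sum_{k\le m}a_k$. A link to a leaf of color $k$ has row $a_k^\top u_{\rm hub}-1$.

Any $m$ of these rows can be made equal to $1$, so the table has level $1$ for $\Delta=m$. The average of all $m+1$ rows is $-1$ for every input. No controller that ignores the neighbors achieves level $0$.

**Example 4** (Many hops can be necessary). Let $\Delta=2$ and $\mathbb U=\{u\in[0,1]^3:u^1+u^2+u^3\le2\}$. There are three source colors and three relay colors, the latter indexed modulo $3$. The allowed links are directed from a source to relay $0$, or from relay $k$ to relay $k+1$. A source of type $a$ has row $u^a-\frac12$. A link $i\to j$ has the three rows $u_j^a-u_i^a+\frac12$, $a=1,2,3$.

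At most two sources reach any agent by a directed path. Give each agent the indicator vector of their types, counting a source as reaching itself. This achieves level $\frac12$ on every network.

Suppose an $r$-hop controller achieves level $\frac12-\tau$. On a long directed path, the agent at distance $r+1$ from the source cannot see its type. Its input must therefore satisfy $u^a\ge1-(r+2)\tau$ for all three values of $a$, which forces $\tau\ge1/(3(r+2))$.

Proposition 3 with $\varepsilon=1/(12(r+2))$ gives polynomial data for which every $r$-hop controller loses at least $1/(4(r+2))$ of the uniform level. Only a CBF of arity $0$ depends on $\varepsilon$, so $C_2$ can be chosen independently of $r$.

## VI. Conclusions

For identical agents whose CBFs involve one agent and its neighbors, robust compatibility on all networks of bounded degree can be checked by a finite convex program, up to the grid tolerance. A positive answer provides one finite-hop safe controller for all these networks, and a negative answer provides an incompatible network within the chosen buffer. Both guarantees fail in general once a CBF is imposed depending on whether two neighbors are linked.

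Two questions remain open here. The worst-case loss of an $r$-hop controller lies between the orders $1/r$ and $1/\sqrt r$, and we have not determined it. Also, the degree and the agent dimension in Theorem 3 depend on the Turing machine, and we do not know whether both can be fixed.
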